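# Minimum degree determines the worst-case cost of channel noise in decentralized non-convex stochastic optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $m$ nodes minimizes an average of smooth non-convex local functions. In each round, every node may draw a stochastic gradient at its current estimate, and it broadcasts that estimate over links which add uncorrelated noise. Mukherjee and Chakraborty reach accuracy $\epsilon$ in this model with $O(1/(m\epsilon^2))$ gradients per node and $O(1/(m\epsilon^3))$ rounds. We keep their gradient cost and, for small $\epsilon$, reduce the number of rounds to $O(\log^2 m/(r\epsilon^2))$ on every connected graph of minimum degree $r$. The bound involves neither the spectral gap nor a global bound on heterogeneity. We also prove that every algorithm needs $\Omega(1/(m\epsilon^2))$ rounds on every graph, and $\Omega(1/(r\epsilon^2))$ rounds on some graph of minimum degree at least $r$, even with exact gradients. Thus the speed-up that can be guaranteed in communication is linear in the minimum degree, up to a factor $\log^2 m$. On dense graphs, the round complexity of noiseless mini-batch SGD is recovered up to the same factor.**

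***Index Terms*— Decentralized Optimization, Non-Convex Optimization, Channel Noise, Linear Speed-up, Lower Bounds.**

## I. Introduction

We consider $m$ nodes that seek a stationary point of $f=(1/m)\sum_i f_i$, where only node $i$ can sample gradients of $f_i$. The nodes see each other's estimates through additive noise. They must make both the squared gradient norm and their squared disagreement at most $\epsilon$, on average over the run.

The guarantees we know of for this non-convex problem need order $\epsilon^{-3}$ rounds. This is so for QuanTimed-DSGD [2], essentially so for DIMIX [3], and so for the primal-dual method TiCoPD [4], which dispenses with bounded heterogeneity. The work closest to ours is that of Mukherjee and Chakraborty [1]. By skipping gradient computations at random, they obtain the optimal oracle cost, while the number of rounds remains cubic in $1/\epsilon$. Table I summarizes these results.

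Noisy links have also been treated for strongly convex problems [5], [6] and convex problems [7], [8], and coding has been used to speed up consensus [9]. Lower bounds for non-convex problems are known for noiseless links [10] and, for zero-respecting methods, under bandwidth constraints [11].

| Reference | Rounds | Gradients per node |
|---|---|---|
| [2] | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| [3] | $\epsilon^{-3-o(1)}$ | $\epsilon^{-3-o(1)}$ |
| [4] (sends compressed differences) | $O(m^{-3/2}\epsilon^{-3})$ | $O(m^{-3/2}\epsilon^{-3})$ |
| [1] | $O(1/(m\epsilon^3))$ | $O(1/(m\epsilon^2))$, random count |
| Theorem 1 | $O(\log^2m/(r\epsilon^2))$ | $O(1/(m\epsilon^2))$, fixed count |
| Theorem 2, worst graph | $\Omega(1/(r\epsilon^2))$ | |

TABLE I: Leading terms as $\epsilon\to0$. Constants in the first four rows may depend on the mixing properties of the network.

Our contributions are the following. **(i).** We improve the main theorem of [1] within its communication model and under its accuracy criterion. The rounds become quadratic in $1/\epsilon$ and decrease linearly with the minimum degree, up to logarithms. **(ii).** The main tool is an averaging procedure which uses the independent noise at a sender's $r$ receivers, without requiring the graph to mix well. **(iii).** We prove lower bounds for arbitrary nonlinear and randomized algorithms. For small $\epsilon$, they match up to $\log^2m$ on every dense graph, and on the worst graph for every pair $(m,r)$.

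Several ingredients are borrowed. The rescaled Bernoulli variable is the skipping device of [1], applied here to messages. Repeatedly sampling a residual goes back to Halton [12]. The dyadic schedule is the binary-tree mechanism [13], which was applied to gradient differences in [14]. Our quantizer resembles QSGD [15]. The lower bound starts from the randomly rotated chains of [16], split between two groups of nodes as in [10].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_E=(E\|X\|^2)^{1/2}$, and a bar for an average over nodes. The letters $C,c$ and the symbol $O(\cdot)$ involve only absolute positive constants unless stated otherwise.

## II. Problem Formulation

### A. The Decentralized Stochastic Optimization Problem

The objective is $f(x)=\frac1m\sum_{i=1}^m f_i(x)$, $x\in R^d$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1m\sum_i\|\nabla f_i(0)\|^2\le Z^2$.

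In [1] it is also assumed that
$$\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2\quad\text{for all }x.\tag{1}$$
We do not need (1). When it holds, one may take $Z^2=\sigma_G^2+2L\Delta$.

Node $i$ has a state $x_i(t)$ in round $t$, with $x_i(0)=0$, and may draw one stochastic gradient of $f_i$ at $x_i(t)$. Let $\mathcal F_t$ be the history up to and including the choice of these states. Given $\mathcal F_t$, the gradient errors have zero mean, have second moment at most $\sigma_g^2$, and are uncorrelated across nodes.

### B. Network Model

The graph $G$ on the node set $V$ is fixed, undirected and connected. It has $m\ge2$ nodes and diameter $D$. Node $i$ has neighbor set $\mathcal N_i$ and degree $r_i\ge r\ge1$.

An *algorithm* is any rule by which each node chooses its next state from its own past observations and random bits. The rule may depend on $G$ and on the problem parameters.

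### C. Communication Noise Model

In round $t$, each $j\in\mathcal N_i$ receives
$$x_i(t)+n_{ij}(t),$$
and nothing else is communicated. Given $\mathcal F_t$, the vectors $n_{ij}(t)$ have zero mean, have second moment at most $\sigma_c^2$, where $\sigma_c>0$, and are uncorrelated across directed links.

This is the model of [1], with the conditioning on the history that is used in its proofs. A node can transmit more loudly only by moving its state, and such a move counts in the errors (3) below.

## III. Proposed Method and Convergence Result

### A. Algorithm Description

**Slots.** Time is divided into epochs. During an epoch, node $i$ keeps a fixed *anchor* $z_i$, and its state equals $z_i$ unless it is signalling. To send a signal $a$, it takes the states $z_i+a$ and $z_i-a$ in two consecutive rounds, called a *slot*. A neighbor halves the difference of its two observations and obtains $a$ plus noise. This slot noise again has the properties in Section II.C.

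The *energy* of a procedure is $E\sum_{t,i}\|x_i(t)-z_i\|^2$, summed over its rounds.

**Backbone.** The graph has a dominating set of size at most $m(1+\ln(r+1))/(r+1)$ [17, Ch. 1]. Join two of its members if their distance is at most 3. This auxiliary graph has diameter at most $D$, as one sees by replacing each node of a shortest path by a node that dominates it.

Take a breadth-first tree of the auxiliary graph, replace its edges by paths of length at most 3, and let $\mathcal B$ be the resulting node set. Take a breadth-first tree of $G[\mathcal B]$ with the same root, and attach every other node to a neighbor in $\mathcal B$. We obtain a spanning tree of depth at most $3D+1$, all of whose parents lie in $\mathcal B$, with
$$|\mathcal B|\le C(m/r)\log(2m).$$

**Coded procedures.** These have a scale $\rho>0$ and an accuracy $\alpha\in(0,1/2]$.

- $\mathrm{Send}(w;\rho,\alpha)$ conveys a vector to all neighbors of a node, using no energy if $w=0$. It is constructed in the proof of Lemma 1.
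- $\mathrm{Spread}(w;\rho,\alpha)$ passes a vector from the root down the tree. Each parent forwards the vector it decoded.
- $\mathrm{Sum}_I(\{y_i\};\rho,\alpha)$, for $I\in\{\mathcal B,V\}$, passes partial sums up the subtree $I$. Each node adds its input to the vectors decoded from its children in $I$.

The last two procedures use $\mathrm{Send}(\cdot\,;\rho,\alpha/(2m))$ at every hop, one tree level at a time.

**Sampled averaging.** A call of $\mathrm{Sum}_V$ makes every node transmit above the noise level. In the next procedure only about a fraction $1/r$ of the nodes do so.

> **$\mathrm{Average}(\{y_i\};\tau,\alpha)$.** Put $\theta=\min\{1,16/r\}$, $\alpha'=\alpha/12$, $n_0=\lceil\log_2(m/\alpha')\rceil$, $\lambda_n=2^{-n}\sqrt m\,\tau/4$ and $y_i^0=y_i$. Each node of $\mathcal B$ has an *account*, initially zero. For $n=0,\dots,n_0-1$:
>
> 1. Node $i$ draws a fresh $\chi_i\sim Bernoulli(\theta)$, sets $c_i=\chi_iy_i^n/\theta$, and runs $\mathrm{Send}(c_i;\lambda_n/\theta,\alpha'/m^2)$. Its neighbor $j$ decodes $\hat c_{ij}$.
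> 2. The parent $j$ of $i$ adds $\hat c_{ij}$ to its account. The root also adds its own $c_i$.
> 3. Node $i$ sends $\sigma_cy_i^n/(\lambda_n\sqrt r)$ in one slot. Its neighbor $j$ undoes the gain and obtains $\tilde y_{ij}$.
> 4. Node $j$ sets $y_j^{n+1}=\sum_{i\in\mathcal N_j}(\tilde y_{ij}-\hat c_{ij})/r_i$.
>
> The root returns $\frac1m\mathrm{Sum}_{\mathcal B}(\text{accounts};\,m^2\lambda_0,\,\alpha'/(5m^2))$.

Apart from channel errors, the total of the accounts and the residuals $y_i^n$ is conserved. The differences $y_i^n-c_i$ are conditionally independent and centered, so a single local averaging step shrinks them on any graph.

**Dyadic schedule.** For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $k^-=k-2^{\nu(k)}$. Put $0^-=-1$ and $\nu(0)=\nu_0$, a parameter. We call $\nu(k)$ the *level* of $k$.

> **Algorithm 1.** Initialize $z_0=z_{i,0}=0$ and $g_{i,-1}=v_{-1}=0$. For $k=0,\dots,T-1$, with $l=\nu(k)$, run the following epoch with anchors $z_{i,k}$.
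>
> 1. Node $i$ draws $b$ stochastic gradients at $z_{i,k}$ and sets $g_{i,k}$ to $\eta$ times their mean. Let $w_{i,k}=g_{i,k}-g_{i,k^-}$.
> 2. If $2^l\le m$, the root obtains $\hat w_k=\mathrm{Average}(\{w_{i,k}\};\tau_l,\alpha_l)$. Otherwise it obtains $\hat w_k=\mathrm{Sum}_V(\{w_{i,k}/m\};\rho_l,\alpha_l)$.
> 3. The root sets $v_k=v_{k^-}+\hat w_k$ and $z_{k+1}=z_k-v_k$.
> 4. Run $\mathrm{Spread}(z_{k+1}-z_{k^-+1};\rho_l,\alpha_l)$. Node $i$ adds its copy of this vector to $z_{i,k^-+1}$ to form its next anchor $z_{i,k+1}$.
> 5. All nodes stay at their current anchors until the epoch has lasted $N$ rounds.

For tolerances $\epsilon,\delta$, define
$$\Lambda=\log_2\frac{2m\epsilon}{L^2\delta},\qquad \Gamma=\log_2\frac{2m(L\Delta+Z^2)}{L^2\delta},\qquad s=\frac{\sqrt\epsilon}{14L},\qquad\beta=\frac{1}{24}\sqrt{\frac{L^2\delta}{\epsilon}}.$$
With a sufficiently large absolute constant $C_1$, the parameters are
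$$\begin{gathered}
\eta=\frac1{2L},\quad T=\Big\lceil\frac{196L\Delta}{\epsilon}\Big\rceil,\quad b=1+\Big\lfloor\frac{49\sigma_g^2}{m\epsilon}\Big\rfloor,\quad \nu_0=\Big\lceil\log_2\Big(m+T+\frac{49Z^2}{\epsilon}\Big)\Big\rceil,\\
\alpha_l=\frac{\beta\,4^{-l}}{4\sqrt m},\quad \rho_l=2^l\sqrt m\,s,\quad \tau_l=\frac{s\gamma_l}{10},\quad\gamma_l=2^{-l/3}+(2^l/m)^{1/3},\\
N=b+\Big\lceil C_1\Big(D\Gamma+\Lambda^2+\frac{\sigma_c^2}{\delta}\Big(\frac{\Lambda^2}{r}+\frac\Gamma T\Big)\Big)\Big\rceil .
\end{gathered}\tag{2}$$

### B. Convergence result for the general non-convex case

**Definition 1.** An algorithm is $(\epsilon,\delta)$-accurate at round $K$ if
$$\frac1K\sum_{t=0}^{K-1}E\|\nabla f(\bar x(t))\|^2\le\epsilon,\qquad\frac1{mK}\sum_{t=0}^{K-1}\sum_iE\|x_i(t)-\bar x(t)\|^2\le\delta.\tag{3}$$

The criterion of [1] is the case $\delta=\epsilon$. All rounds count in (3), including those used for signalling.

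**Theorem 1.** *Let Assumption 1 hold, $0<\epsilon\le L\Delta$ and $0<\delta\le\epsilon/L^2$. Algorithm 1 with the parameters (2) is $(\epsilon,\delta)$-accurate at round $K=TN$, and*
$$K\le C\,\frac{L\Delta}{\epsilon}\Big(\frac{\sigma_g^2}{m\epsilon}+\frac{\Lambda^2\sigma_c^2}{r\delta}+D\Gamma+\Lambda^2\Big)+C\,\frac{\Gamma\sigma_c^2}{\delta}.\tag{4}$$
*Each node computes exactly $Tb\le C\big(L\Delta\sigma_g^2/(m\epsilon^2)+L\Delta/\epsilon\big)$ stochastic gradients.*

For the converse, fix the problem parameters, with $Z^2\ge2L\Delta$. Let $K^*(G)$ be the least $K$ such that, in every dimension, some algorithm is $(\epsilon,\delta)$-accurate at round $K$ on all instances. Shared random bits are allowed.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $0<\epsilon\le cL\Delta$ and all $\delta>0$.*

*(a) Every connected graph with $m\ge2$ nodes satisfies*
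$$K^*(G)\ge c\,\frac{L\Delta}{\epsilon}\Big(\frac{\sigma_g^2}{m\epsilon}+\frac{\sigma_c^2}{m\delta}+1\Big).$$

*(b) For all integers $1\le r<m$, some connected graph with $m$ nodes and minimum degree at least $r$ satisfies*
$$K^*(G)\ge c\,\frac{L\Delta}{\epsilon}\Big(\frac{\sigma_g^2}{m\epsilon}+\frac{\sigma_c^2}{r\delta}+\frac mr\Big).$$

*Both bounds remain true if the link noise is i.i.d. Gaussian and (1) holds with $\sigma_G^2=L\Delta$.*

Both theorems are proved in Section IV. The terms containing $\sigma_c$ are the new part of Theorem 2. The term containing $\sigma_g$ comes from [18], and the last term is the usual delay bound, as in [10]. Taking $\delta=\epsilon/L^2$, for which $\Lambda=\log_2(2m)$, gives the following.

**Corollary 1.** *Let $\delta=\epsilon/L^2$ and fix all parameters except $\epsilon$. For sufficiently small $\epsilon$, the maximum of $K^*(G)$ over connected graphs with $m$ nodes and minimum degree at least $r$ lies between $cK_0$ and $CK_0\log^2(2m)$, where*
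$$K_0=\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma_g^2}{m}+\frac{L^2\sigma_c^2}{r}\Big).$$
*If $r\ge m/10$, the same bounds hold for each such graph.*

To meet the criterion of [1], take $\delta=\min\{\epsilon,\epsilon/L^2\}$ and treat $L,\Delta,Z,\sigma_g,\sigma_c$ as constants. Then
$$K=O\Big(\frac{\log^2(2m)}{r\epsilon^2}+\frac{(D+\log m)\log(m/\epsilon)}{\epsilon}\Big),$$
whereas the bound in [1] is $O(\max\{1/(m\epsilon^3),\,m/\epsilon^2\})$.

## IV. Convergence Analysis

We first bound the error and energy of each procedure. These bounds let us analyze the root's iterates as an inexact gradient method. We then turn to the lower bound.

### A. Auxiliary Results

The lemmas of this section are proved in Appendix A. The inputs of a procedure may be random, provided they are determined when it starts and have finite second moments.

**Lemma 1 (One hop).** $\mathrm{Send}(w;\rho,\alpha)$ takes $O(\log(1/\alpha))$ rounds. Each neighbor obtains $\hat w$ with $\|\hat w-w\|_E\le\alpha(\rho+\|w\|_E)$. The energy is at most
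$$C\sigma_c^2\log(1/\alpha)\big(\Pr\{w\ne0\}+\|w\|_E^2/\rho^2\big).$$

**Lemma 2 (Tree operations).** For Spread, put $Y=\|w\|_E$ and $I=\mathcal B$. For $\mathrm{Sum}_I$, put $Y=\sum_{i\in I}\|y_i\|_E$. Each procedure takes $O(D\log(m/\alpha))$ rounds, and each of its outputs has error at most $\alpha(\rho+Y)$ in $\|\cdot\|_E$. The energy is at most
$$C|I|\sigma_c^2\log(m/\alpha)(1+Y^2/\rho^2).$$

**Lemma 3 (Sampled averaging).** Put $Y^2=\frac1m\sum_i\|y_i\|_E^2$. Average takes $O(\log^2(m/\alpha)+D\log(m/\alpha))$ rounds and returns $\hat y$ with $\|\hat y-\bar y\|_E\le\tau+\alpha Y$. The energy is at most
$$C\sigma_c^2\,\frac mr\,\log^2(m/\alpha)\Big(1+\frac{Y^2}{m\tau^2}\Big).$$

For a random sequence $a=(a_0,\dots,a_{T-1})$, put $a_{-1}=0$ and
$$\|a\|_*^2=\sum_{k=0}^{T-1}\|a_k\|_E^2,\qquad[a]^2=2^{-\nu_0}\|a_0\|_E^2+\sum_{k=1}^{T-1}\|a_k-a_{k-1}\|_E^2.$$
Both are norms, and $[a]\le2\|a\|_*$. Let $I_l=\{0\le k<T:\nu(k)=l\}$. Then $|I_l|\le2^{-l}T$ for $l<\nu_0$, and $I_{\nu_0}=\{0\}$.

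**Lemma 4 (Dyadic sums).** Let $A_l^2=\sum_{k\in I_l}\|a_k-a_{k^-}\|_E^2$. Then
$$A_l\le2^{l/2}[a],\qquad\|a\|_*\le\sum_{l=0}^{\nu_0}2^{l/2}A_l.$$

### B. Proof of Theorem 1

We have $\log(m/\alpha_l)=O(\Lambda+l)$ and $\Lambda+\nu_0=O(\Gamma)$. By Lemmas 2 and 3, steps 1–4 fit into $N$ rounds. Induction on $k$ shows that all variables have finite second moments. Put $S=s\sqrt T$ and $M=\|v\|_*$, and note that
$$\Delta/L\le S^2,\qquad\beta\le1/24,\qquad\sum_{2^l\le m}\gamma_l\le10,\qquad\sum_{l\ge0}2^{-l/2}\le4.$$

*Step 1: the anchors.* The sequence $(z_{k+1})_k$ has $[\cdot]$-norm at most $M$. Apply the first part of Lemma 4 to this sequence and the second part to $(z_{i,k+1}-z_{k+1})_k$. With Lemma 2 and $z_{i,0}=z_0$, this gives
$$\|z_i-z\|_*\le\sum_l2^{l/2}\alpha_l\big(\sqrt T\rho_l+2^{l/2}M\big)\le\beta(S+M).\tag{5}$$

*Step 2: the gradient estimate.* Write $g_{i,k}=\eta\nabla f_i(z_{i,k})+\xi_{i,k}$. The choice of $b$ gives $\|\xi_{i,k}\|_E\le\sqrt m\,s$ and $\|\bar\xi_k\|_E\le s$. By smoothness, the inequality $2^{-\nu_0}\eta^2Z^2\le s^2$, and (5),
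$$\Big(\frac1m\sum_i[\eta\nabla f_i(z_i)]^2\Big)^{1/2}\le s+\frac M2+\beta(S+M)\le2(S+M).$$
Let $Y_k^2=\frac1m\sum_i\|w_{i,k}\|_E^2$. We apply Lemma 4 to the exact gradients and bound the sampling errors separately:
$$\Big(\sum_{k\in I_l}Y_k^2\Big)^{1/2}\le2^{l/2+1}(S+M)+2s\sqrt{m|I_l|}.\tag{6}$$
For $k\in I_l$, Lemmas 2 and 3 give
$$\|\hat w_k-\bar w_k\|_E\le\tau_l\mathbf 1\{2^l\le m\}+\alpha_l(\rho_l+Y_k).$$
Lemma 4, applied to $v-\bar g$, now yields
$$\begin{aligned}\|v-\bar g\|_*&\le\sqrt T\sum_{2^l\le m}\tau_l+\sum_l2^{l/2}\alpha_l\Big(2^l\sqrt mS+2^{l/2+1}(S+M)+2\sqrt mS\Big)\\&\le S+5\beta(S+M).\end{aligned}$$
Let $e_k=v_k-\eta\nabla f(z_k)$. Since $\|\bar g-\eta\nabla f(z)\|_*\le S+\beta(S+M)/2$, we obtain
$$\|e\|_*\le2S+6\beta(S+M)\le(9S+M)/4.\tag{7}$$

*Step 3: descent.* Smoothness and $\eta=1/(2L)$ give, on every sample path,
$$f(z_{k+1})\le f(z_k)-L\eta^2\|\nabla f(z_k)\|^2-\frac L2\|v_k\|^2+L\|e_k\|^2.$$
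Sum over $k$, take expectations and use (7):
$$\eta^2\|\nabla f(z)\|_*^2+\frac{M^2}2\le S^2+\frac{81S^2+M^2}{8}.$$
Consequently, using (5) for the last bound,
$$M\le6S,\qquad\frac1T\|\nabla f(z)\|_*^2\le45L^2s^2\le\frac\epsilon4,\qquad\frac1T\|z_i-z\|_*^2\le49\beta^2s^2\le\frac\delta{16}.\tag{8}$$

*Step 4: energy.* For $2^l\le m$, (6) and (8) give
$$\sum_{k\in I_l}\Big(1+\frac{Y_k^2}{m\tau_l^2}\Big)\le CT\Big(2^{-l}+\frac{2^l/m+2^{-l}}{\gamma_l^2}\Big)\le CT\gamma_l.$$
By Lemma 3, the calls of Average use total energy at most $C\sigma_c^2(m/r)\Lambda^2T$.

At every level, (6), (8) and Lemma 4 also give
$$\sum_{k\in I_l}\Big(1+\frac{Y_k^2+\|z_{k+1}-z_{k^-+1}\|_E^2}{\rho_l^2}\Big)\le C(|I_l|+2^{-l}T).\tag{9}$$
Hence the calls of $\mathrm{Sum}_V$ use energy at most
$$Cm\sigma_c^2\sum_{2^l>m}(\Lambda+l)(|I_l|+2^{-l}T)\le C\sigma_c^2(\Lambda T+m\Gamma).$$
Likewise, the calls of Spread use at most $C|\mathcal B|\sigma_c^2(\Lambda T+\Gamma)$. Since $|\mathcal B|\le\min\{m,C\Lambda m/r\}$, the total energy satisfies
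$$\mathcal E\le Cm\sigma_c^2(\Lambda^2T/r+\Gamma).$$
The constant here does not depend on $C_1$. For large $C_1$, therefore, $\mathcal E\le mK\delta/16$.

*Step 5: conclusion.* Let $k(t)$ be the epoch containing round $t$. All epochs have the same length, so (8) gives
$$\frac1{mK}\sum_{t,i}E\|x_i(t)-z_{k(t)}\|^2\le\frac{2\mathcal E}{mK}+\frac\delta8\le\frac\delta4.$$
The left side is the consensus error in (3) plus $\frac1K\sum_tE\|\bar x(t)-z_{k(t)}\|^2$, so each is at most $\delta/4$. Thus
$$\frac1K\sum_tE\|\nabla f(\bar x(t))\|^2\le2\cdot\frac\epsilon4+2L^2\cdot\frac\delta4\le\epsilon.$$
The bound (4) and the gradient count follow from (2). ■

### C. Proof of Theorem 2

*The sampling term.* We use the following result [18, Theorem 3]. For $\epsilon\le cL\Delta$, a randomized method needs $cL\Delta\sigma_g^2/\epsilon^2$ queries to guarantee $E\|\nabla f(x)\|\le\sqrt\epsilon$ in every dimension, for all $L$-smooth $f$ with initial gap at most $\Delta$ and all unbiased oracles of variance at most $\sigma_g^2$.

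When all $f_i$ equal $f$, one machine can simulate the network with $mK$ queries and return $\bar x(t)$ for a uniformly random $t$. This proves the terms containing $\sigma_g$. For the other terms we use exact gradients.

*The hard instance.* Fix smooth functions $\varphi,h:R\to[0,\infty)$ with these properties:

- $\varphi$ is nonincreasing, equals 1 on $(-\infty,1]$, and vanishes on $[2,\infty)$.
- $h$ is supported in $[-2,3]$, is nondecreasing on $(-\infty,2]$, and has $h'\ge3$ on $[-1,2]$.

Put
$$a_0=6+\max|h'|,\quad\psi=a_0(1-\varphi),\quad\Psi(y)=\int_0^y\psi,\quad\omega(y)=2\varphi(y-3)^2.$$
In this subsection $T\ge2$ is the length of a chain. Let $u_1,\dots,u_T$ be orthonormal and write $y_k=\langle u_k,x\rangle$. For absolute constants $\mu,R_0\ge1$ and $R=R_0\sqrt T$, define
$$p(x)=x-\sum_k\psi(y_k)u_k,\qquad H_k(x)=h(y_k)\,\varphi\Big(\sum_{l<k}\omega(y_l)\Big),$$
$$\phi_k(x)=\Psi(y_k)\,\varphi(\|x\|^2/R^2)+H_k(x)\,\varphi(\|p(x)\|^2/\mu^2).$$
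The last cutoff ensures that $u_{k+1}$ is revealed only to a query whose unexplored component has constant correlation with $u_k$.

Let $V_1,V_2$ be disjoint sets with at least $m/6$ nodes each. Nodes of $V_1$ *own* the odd indices and nodes of $V_2$ own the even indices. Set
$$f_i(x)=\frac12\|x\|^2-\frac m{|V_j|}\sum_{k\text{ owned by }i}\phi_k(x)\quad(i\in V_j),$$
and $f_i=\frac12\|x\|^2$ for all other nodes. Then $f=\frac12\|x\|^2-\sum_k\phi_k$.

Let $f_i^{(k)}$ be obtained by deleting all indices above $k$, including those in $p$. It depends only on $u_1,\dots,u_k$. Let $\Pi_k$ project onto the orthogonal complement of these vectors, and put
$$\mathcal C_k=\{x:y_k\ge1,\ \|\Pi_kx\|^2\le2\mu^2\}.$$
Call $x$ *$k$-generic* if $\|x\|>2R$, or if $y_l<1$ for all $l>k$.

**Lemma 5 (Properties of the instance).** There are absolute constants $\mu,R_0,C_0$ for which the following hold.

(a) Each $f_i$ is $C_0$-smooth, $\|\nabla f_i(x)-x\|\le C_0\sqrt T$, and $f(0)-\inf f\le C_0T$.

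(b) If $\|x\|\ge R$ or $y_T<5$, then $\|\nabla f(x)\|\ge1$.

(c) Let $x$ be $k$-generic, with $0\le k<T$. Near $x$ we have $f_i=f_i^{(k+1)}$ for all $i$, and $f_i=f_i^{(k)}$ if $i$ does not own $k+1$. If $k\ge1$, $i$ owns $k+1$ and $x\notin\mathcal C_k$, then $f_i=f_i^{(k-1)}$ near $x$.

Choose $(u_1,\dots,u_T)$ uniformly among orthonormal frames, and let the link noises be i.i.d. $N(0,(\sigma^2/d)I_d)$. We compare the true run of an algorithm with a *staged run* that uses the same noise and random bits.

Put $t_1=0$. Let $t_{k+1}$ be the first round after $t_k$ in which an owner of $k+1$ has its state in $\mathcal C_k$. During *stage $k$*, that is, for $t_k\le t<t_{k+1}$, owners of $k$ receive gradients of $f_i^{(k)}$ and all other nodes receive gradients of $f_i^{(k-1)}$. The run stops at round $\min\{t_T,K-1\}$. Times that are not reached are set to $\infty$.

**Lemma 6 (Cost of a stage).** Fix $G,T,K,\sigma$, and put $\vartheta^2=1/(1+2\mu^2)$. With probability tending to 1 as $d\to\infty$, uniformly over algorithms, all of the following hold.

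(a) The two runs have the same states until the staged run stops. If $t_T=\infty$, then $\|\nabla f(\bar x(t))\|\ge1$ for all $t<K$.

(b) Every completed stage lasts at least $\operatorname{dist}(V_1,V_2)$ rounds.

(c) Suppose that stage $k$ is completed. Let $U\subset V$ contain no owner of $k$, and contain a node whose state at round $t_{k+1}$ lies in $\mathcal C_k$. Then, for every map $\pi:U\to U$,
$$\mathcal D:=\sum_{t=t_k}^{t_{k+1}-1}\ \sum_{j\in U}\ \sum_{i\in\mathcal N_j\setminus U}\|x_i(t)-x_{\pi(j)}(t)\|^2>\frac{\vartheta^2\sigma^2}8.\tag{10}$$

*Scaling.* Put $\kappa=4C_0\sqrt\epsilon/L$ and $T=\lfloor L\Delta/(64C_0^2\epsilon)\rfloor$, which is at least 2 if $c$ is small. Give node $i$ the function $(L\kappa^2/C_0)f_i(x/\kappa)$. Gradients are multiplied by $4\sqrt\epsilon$, so Lemma 5(a) gives Assumption 1, and also (1) with $\sigma_G^2=L\Delta$.

In the unscaled variables $\sigma=\sigma_c/\kappa$. Writing $\Xi(t)=\sum_i\|x_i(t)-\bar x(t)\|^2$, an accurate algorithm satisfies
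$$\frac1K\sum_tE\|\nabla f(\bar x(t))\|^2\le\frac1{16},\qquad\sum_tE\,\Xi(t)\le\frac{mK\delta}{\kappa^2}.\tag{11}$$
By Markov's inequality, the event that $\|\nabla f(\bar x(t))\|\ge1$ for all $t<K$ has probability at most $1/16$. For large $d$, there is therefore an event of probability at least $1/2$ on which the conclusions of Lemma 6 hold and all $T-1$ stages are completed. We work on this event.

*Part (a).* Split the nodes into $V_1,V_2$, each of size at least $m/3$. Let $j$ be a node that ends stage $k$. For any owner $j'$ of $k+1$, apply (10) with $U=\{j,j'\}$ and $\pi\equiv j'$. With $t$ ranging over stage $k$,
$$\frac{\vartheta^2\sigma^2}8<2\sum_t\sum_i\|x_i(t)-x_{j'}(t)\|^2=2\sum_t\big(\Xi(t)+m\|x_{j'}(t)-\bar x(t)\|^2\big).$$
The average of the right side over $j'$ is at most $8\sum_t\Xi(t)$. Summing over stages and using (11) gives $mK\delta\ge(T-1)\vartheta^2\sigma_c^2/128$. Also $K\ge T-1$. The largest of the three lower bounds is at least their average, which proves (a).

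*Part (b).* Let $n=\lfloor m/(r+1)\rfloor$. If $n=1$, then $m\le4r$, and (a) applied to the complete graph suffices.

Otherwise, partition the nodes into $n$ cliques whose sizes differ by at most one. Each has at least $\max\{r+1,m/(2n)\}$ nodes. Arrange them in a line and join consecutive cliques by single edges, called bridges, with no shared endpoints.

Let $V_1$ and $V_2$ be the first and last $\lceil n/3\rceil$ cliques. Each set has at least $m/6$ nodes. They are separated by $\ell\ge(n-1)/3\ge m/(24r)$ bridges.

For each stage $k$ and each of these bridges, apply (10) with $\pi$ the identity and $U$ the side containing the owners of $k+1$. Since the bridges form a matching, the sum of $\|x_i(t)-x_j(t)\|^2$ over them is at most $2\Xi(t)$. By (11),
$$mK\delta\ge(T-1)\,\ell\,\vartheta^2\sigma_c^2/32.$$
Lemma 6(b) gives $K\ge(T-1)\ell$. Together with the sampling term, this proves (b). ■

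## V. Further Insights and Robustness

The bound in [1, eq. (44)] contains terms of order $1/(\eta K)$, $c^2/(m\eta)$ and $\eta^2/c^2$, where $\eta$ and $c$ are the step sizes of that paper. Their product is $1/(mK)$, so no tuning brings that bound below order $(mK)^{-1/3}$. Algorithm 1 avoids this trade-off by transmitting changes of gradients. The dyadic schedule keeps the resulting errors from accumulating.

Zero mean and uncorrelatedness of the link noise are used only in Lemma 3. Suppose that only the conditional second moment is bounded. The noise may then be biased, or identical at all receivers as with quantization. Use $\mathrm{Sum}_V$ at every level. Steps 1–3 of the proof are unchanged, and (9) bounds the energy by $Cm\sigma_c^2(\Lambda T+\Gamma)$. Theorem 1 therefore holds for this noise with $r$ replaced by 1 in (2) and (4).

The improvement requires more structure than the method of [1]. Algorithm 1 needs a precomputed tree and bounds on the problem parameters. Its absolute constants are large, and we make no claim about empirical performance. For brevity, Lemma 1 uses a greedy code with exhaustive decoding. Any efficiently decodable binary code of constant rate that corrects a constant fraction of errors would change only the constants.

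## VI. Conclusion and Future Work

We reduced the round complexity of [1] from cubic to quadratic in $1/\epsilon$ while keeping the optimal oracle cost. We also determined its worst-case dependence on the network size and minimum degree, up to a factor $\log^2m$ for small $\epsilon$. We leave open the removal of this factor and the complexity of each individual sparse graph, which our results place between the bounds of Theorem 2(a) and Theorem 1.

## APPENDIX

### A. Proofs of auxiliary results

**Proof of Lemma 1.** Condition on the history at the start of the call. Put $q=\lceil\log_2(2/\alpha)\rceil$, $P=6(q+3)$ and $A=B\sigma_c$, where $B\ge16$ is a large absolute constant. Write $w=\rho Ja$, with $J=\lceil\|w\|/\rho\rceil$ and $\|a\|\le1$. If $w=0$, take $a=0$ and let the sender stay at its anchor throughout. Receivers always use the decoding rules below.

*Direction.* Round each coordinate of $a$ toward zero to a multiple of $2^{-q}/\sqrt d$. The error has norm at most $2^{-q}$, and the absolute values of the resulting integers sum to at most $2^qd$. Describe each integer by its sign, its $q$ low-order bits, and the remaining quotient in terminated unary. This takes at most $(q+3)d=Pd/6$ bits, and we pad to that length.

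A Hamming ball of radius $Pd/4$ in $\{\pm1\}^{Pd}$ has at most $2^{0.82Pd}$ points. Greedy selection therefore gives $2^{Pd/6}$ codewords at mutual distance greater than $Pd/4$. Send the codeword in $P$ slots with amplitude $A/\sqrt d$ per coordinate. The receiver takes signs, finds a nearest codeword and reconstructs $\hat a$. It uses $\hat a=0$ if the result does not describe a point of the unit ball.

Call a slot bad if its noise has norm greater than $A/4$. Given the past, this has probability at most $16/B^2$. A slot that is not bad has at most $d/16$ wrong signs. For $w\ne0$, decoding can thus fail only if more than $P/16$ slots are bad. By successive conditioning and a union bound, the failure probability is at most
$$2^P(16/B^2)^{P/16}\le4^{-P}$$
for large $B$.

*Magnitude.* Send $JA$ in the first coordinate in $P$ further slots. The receiver takes a median, divides by $A$ and rounds to an integer $\hat J$. If $|\hat J-J|\ge j\ge1$, at least half of these slots have noise of norm at least $jA/2$. This has probability at most $(4/(jB))^P$. Hence
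$$E|\hat J-J|^2\le\sum_{j\ge1}2j\,(4/(jB))^P\le4\cdot4^{-P}.$$

Set $\hat w=\rho\hat J\hat a$. Then $\|\hat w-w\|\le\rho|\hat J-J|+\rho J\|\hat a-a\|$. Its conditional root mean square is at most
$$(\rho+\|w\|)(2^{-q}+4\cdot2^{-P})\le\alpha(\rho+\|w\|).$$
The procedure takes $4P$ rounds and spends $2PA^2(\mathbf 1\{w\ne0\}+J^2)$. Since $J^2\le2\cdot\mathbf 1\{w\ne0\}+2\|w\|^2/\rho^2$, taking expectations completes the proof. ■

**Proof of Lemma 2.** Let $X$ be $\rho$ plus the largest $\|\cdot\|_E$-norm of an input to Send. It is finite by induction along the tree. Each computed vector differs from its error-free value by at most $m$ decoding errors, each of norm at most $\alpha X/(2m)$.

The error-free values have norm at most $Y$. Thus $X\le\rho+Y+\alpha X/2$, so $X\le2(\rho+Y)$ and the output error is at most $\alpha(\rho+Y)$. At most $|I|$ nodes transmit, once each, and the tree has depth $O(D)$. Lemma 1 gives the remaining claims. ■

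**Proof of Lemma 3.** In this proof, $Y_n^2=\frac1m\sum_i\|y_i^n\|_E^2$. In pass $n$, write $\hat c_{ij}=c_i+e_{ij}$ and $\tilde y_{ij}=y_i^n+\zeta_{ij}$. The vectors $\zeta_{ij}$ are centered and uncorrelated, with $\|\zeta_{ij}\|_E^2\le r\lambda_n^2$. Since $1/\theta\le m$ and $\|c_i\|_E=\|y_i^n\|_E/\sqrt\theta\le mY_n$, Lemma 1 gives
$$\|e_{ij}\|_E\le\varepsilon_n:=\alpha'(\lambda_n+Y_n)/m.$$

*Contraction.* We have
$$y_j^{n+1}=\sum_{i\in\mathcal N_j}\frac{(1-\chi_i/\theta)y_i^n}{r_i}+\sum_{i\in\mathcal N_j}\frac{\zeta_{ij}}{r_i}-\sum_{i\in\mathcal N_j}\frac{e_{ij}}{r_i}.$$
By independence of the coins, the second moment of the first sum, averaged over $j$, equals
$$\frac1m\sum_i\frac{1/\theta-1}{r_i}\|y_i^n\|_E^2\le\frac{Y_n^2}{16}.$$
For the second sum the corresponding quantity is at most $\frac1m\sum_ir\lambda_n^2/r_i\le\lambda_n^2$. The $\|\cdot\|_E$-norms of the third sums add up, over $j$, to at most $m\varepsilon_n$. Therefore
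$$Y_{n+1}\le\frac{Y_n}4+\lambda_n+\alpha'(\lambda_n+Y_n)\le\frac{Y_n}3+\frac{13}{12}\lambda_n.$$
Induction gives
$$Y_n\le2^{-n}(Y+7\lambda_0).\tag{12}$$
Put $X=Y+8\lambda_0$, so that $\lambda_n+Y_n\le2^{-n}X$.

*Error.* Consider the sum of all accounts and residuals, divided by $m$. It starts at $\bar y$. In pass $n$ it changes by
$$\frac1m\sum_i\sum_{j\in\mathcal N_i}\frac{\zeta_{ij}-e_{ij}}{r_i}+\frac1m\sum_{i\ne\mathrm{root}}e_{i,\mathrm{parent}(i)}.$$
This has $\|\cdot\|_E$-norm at most $\lambda_n/\sqrt m+2\varepsilon_n$. The total change is thus at most $2\lambda_0/\sqrt m+4\alpha'X/m$. Discarding the final residuals adds an error of at most $Y_{n_0}\le\alpha'X/m$.

The norms of the accounts sum to at most $\sum_n(m^{3/2}Y_n+m\varepsilon_n)\le4m^2X$. By Lemma 2, the final summation adds at most $\alpha'X/m$ after division by $m$. Altogether,
$$\|\hat y-\bar y\|_E\le\frac{2\lambda_0}{\sqrt m}+\frac{6\alpha'X}m\le\frac{4\lambda_0}{\sqrt m}+\alpha Y=\tau+\alpha Y.$$

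*Energy and duration.* In pass $n$, step 3 costs $2\sigma_c^2(m/r)Y_n^2/\lambda_n^2$. By Lemma 1, step 1 costs at most
$$C\sigma_c^2\log(m/\alpha)\,m\theta\,(1+Y_n^2/\lambda_n^2).$$
Here $\theta\le16/r$, and $Y_n/\lambda_n\le7+Y/\lambda_0$ by (12). There are $O(\log(m/\alpha))$ passes, each lasting $O(\log(m/\alpha))$ rounds. The final summation takes $O(D\log(m/\alpha))$ rounds and costs at most $C|\mathcal B|\sigma_c^2\log(m/\alpha)(1+Y^2/\lambda_0^2)$. Substituting $\lambda_0^2=m\tau^2/16$ proves the lemma. ■

**Proof of Lemma 4.** For $l<\nu_0$, the intervals $(k^-,k]$ with $k\in I_l$ are disjoint and have length $2^l$. The first inequality follows from Cauchy–Schwarz. For $l=\nu_0$ it follows from the definition of $[a]$.

Next, $a_k$ is the sum of $a_j-a_{j^-}$ along the chain $j=k,k^-,\dots,0$. This chain has at most one index of each level. An index $j\in I_l$ occurs in it only if $j\le k<j+2^l$. The contribution of level $l$ to the sequence $a$ therefore has $\|\cdot\|_*$-norm at most $2^{l/2}A_l$. Sum over the levels. ■

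**Proof of Lemma 5.** The constants $C$ in this proof do not depend on $\mu,R_0\ge1$.

(a) On the support of $H_k$ we have $y_k\le3$, and $y_l\ge4$ for all $l<k$. These supports are therefore disjoint. Since $(\omega')^2\le C\omega$, the gradient of $\sum_{l<k}\omega(y_l)$ is bounded wherever this sum is at most 2. Its Hessian is bounded everywhere. So every sum of distinct $H_k$ has value, gradient and Hessian bounded by $C$.

Next,
$$\|p(x)\|^2=\|x\|^2+\sum_k\big(\psi(y_k)^2-2y_k\psi(y_k)\big).$$
Each summand has zero second derivative outside $[1,2]$, so $\|p\|^2$ has bounded Hessian. Its gradient has norm at most $C\|p\|$, because $p$ is $C$-Lipschitz. Hence $\varphi(\|p\|^2/\mu^2)$ has gradient and Hessian bounded by $C$.

Any sum of distinct $\Psi(y_k)$ has value at most $a_0\sqrt T\|x\|$, gradient at most $a_0\sqrt T$ and Hessian at most $C$. The factor $\varphi(\|x\|^2/R^2)$ vanishes for $\|x\|\ge\sqrt2R$, and its first two derivatives are bounded by $C/R$ and $C/R^2$.

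By the product rule, every sum of distinct $\phi_k$ has value in $[0,CR_0T]$, gradient at most $C\sqrt T$ and Hessian at most $C$. This proves (a) once $R_0$ is fixed.

(b) Choose $\mu$ large, and then $R_0\ge a_0+2\mu$ large. If $\|x\|\ge R$, then $\|\nabla f\|\ge R-C\sqrt T\ge1$. If $\|x\|<R$ and $\|p\|\ge\mu$, then $\|\nabla f\|\ge\|p\|-C\ge1$.

In the remaining case, $\nabla f=p-\sum_j\nabla H_j$. Let $k$ be the first index with $y_k<5$. The derivative of $H_j$ along $u_k$ is zero for $j<k$ and equals $h'(y_k)$ for $j=k$. For $j>k$ it is nonnegative, since $h\ge0$, $\varphi'\le0$ and $\omega'\le0$. Thus
$$\langle u_k,\nabla f(x)\rangle\le y_k-\psi(y_k)-h'(y_k)\le-1.$$
The last inequality uses $\psi,h'\ge0$ for $y_k\le-1$, then $h'\ge3$ on $[-1,2]$, and finally $\psi=a_0$ on $[2,5]$.

(c) If $\|x\|>2R$, then $p(x)$ and all its truncations have norm greater than $2\mu$. All the functions then equal $\frac12\|x\|^2$ near $x$.

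Otherwise, near $x$ we have $\Psi(y_l)=\psi(y_l)=0$ for $l>k$ and $H_l=0$ for $l>k+1$. This gives the first two claims.

For the third claim, note that $i$ does not own $k$. If $y_k<1$, apply the second claim with $k-1$ in place of $k$. If $y_k\ge1$, then $\|\Pi_kx\|^2>2\mu^2$. Both $p(x)$ and its truncation at $k-1$ are mapped to $\Pi_kx$ by $\Pi_k$. So all terms containing an $H_l$ vanish near $x$, in both $f_i$ and $f_i^{(k-1)}$. The remaining terms agree. ■

**Proof of Lemma 6.** Let $d\ge2T$. Let $\mathcal G_k$ be generated by all link noises, the algorithm's random bits and $u_1,\dots,u_{k-1}$. Given $\mathcal G_k$, the vector $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

For $u$ uniform on the unit sphere of $R^n$ and a fixed unit vector $e$, one has $\Pr\{\langle u,e\rangle\ge a\}\le\exp(-na^2/2)$ for $0\le a<1$ [19, Lemma 2.2]. Also, $x\in\mathcal C_k$ implies $y_k\ge\vartheta\|\Pi_{k-1}x\|>0$. Every $\mathcal G_k$-measurable point $x$ therefore satisfies
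$$\Pr\{\|x\|\le2R,\ y_k\ge1\}\le e^{-d/(16R^2)},\qquad\Pr\{x\in\mathcal C_k\}\le e^{-d\vartheta^2/4}.\tag{13}$$

(a) The time $t_k$ and the staged states up to and including that round are $\mathcal G_k$-measurable. By (13), outside an event of probability at most $(m+1)KTe^{-d/(16R^2)}$, the following holds for all $k$ and all rounds $t\le t_k$ of the run: each of the points $x_i(t)$ and $\bar x(t)$ has norm above $2R$ or has $y_k<1$.

Consequently, if round $t-1$ belongs to stage $k$, the states of round $t$ are $k$-generic. The states of round 0 are 0-generic. If a new stage begins at $t$, the first two claims of Lemma 5(c) show that the staged gradients are the true ones. Otherwise the last two claims show this.

The runs thus coincide by induction. If $t_T=\infty$, Lemma 5(b) applies to every $\bar x(t)$.

(b) Consider the run in which stage $k$, once begun, never ends. It has the same states as the staged run up to and including round $t_{k+1}$. Only the oracles of the owners of $k$ depend on $u_k$, and information moves one edge per round. Hence the states of the owners of $k+1$ up to round $t_k+\operatorname{dist}(V_1,V_2)$ are $\mathcal G_k$-measurable. By (13), the probability that one of them lies in $\mathcal C_k$ is at most $mKe^{-d\vartheta^2/4}$.

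(c) Fix $k$, a set $U$ containing no owner of $k$, and $\pi:U\to U$. Let $\mathcal A$ be the event that stage $k$ is completed, some node of $U$ has its state in $\mathcal C_k$ at round $t_{k+1}$, and (10) fails. If the stage is not completed, define $\mathcal D$ by summing over those of its rounds that occur.

Define a second law $\Pr'$ for the frame, the random bits and the received vectors. It differs from the staged law in one respect. During stage $k$, a link from $i\notin U$ to $j\in U$ delivers $x_{\pi(j)}(t)+n_{ij}(t)$ in place of $x_i(t)+n_{ij}(t)$.

Under $\Pr'$, the nodes of $U$ form a closed system during this stage, and their oracles do not involve $u_k$. Their states up to and including round $t_{k+1}$ therefore agree with those of a $\mathcal G_k$-measurable simulation in which the stage never ends. By (13),
$$\Pr{}'(\mathcal A)\le mKe^{-d\vartheta^2/4}.$$

Given the past, the two laws differ by the Gaussian mean shifts $a_{ij}(t)=x_i(t)-x_{\pi(j)}(t)$. These shifts, and the event that $t$ lies in stage $k$, are determined before the noise of round $t$ is drawn. With $n_{ij}(t)$ denoting the noise under $\Pr'$, the likelihood ratio is
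$$\mathcal L=\frac{d\Pr}{d\Pr'}=\exp\Big(\frac d{\sigma^2}\sum\langle n_{ij}(t),a_{ij}(t)\rangle-\frac{d}{2\sigma^2}\mathcal D\Big),$$
where the sum has the same range as in $\mathcal D$. Successive conditioning gives $E'[\mathcal L^2e^{-d\mathcal D/\sigma^2}]=1$. Since $\mathcal D\le\vartheta^2\sigma^2/8$ on $\mathcal A$, Cauchy–Schwarz yields
$$\Pr(\mathcal A)^2\le\Pr{}'(\mathcal A)\,E'[\mathcal L^2\mathbf 1_{\mathcal A}]\le mKe^{-d\vartheta^2/8}.$$

The number of triples $(k,U,\pi)$ does not depend on $d$. A union bound over these triples and over the exceptional events in (a) and (b) completes the proof. ■
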